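# Converging to a Shortest Path in Undirected Domains at Nearly the Cost of a Smallest Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in an unknown domain has to travel in order to learn a shortest path. We ask how few moves suffice in each individual domain. We study undirected domains with integer costs and a known, consistent, integer heuristic metric on $m$ points. The agent may keep a map and continue past the goal. Every correct method has to visit a *certificate*, a set of states that can be exponentially smaller than the set that A* expands.

We present PATRONS, a deterministic method that, after an arbitrary first trial, converges with $O((\ell+N)(\log m\log U_0+\log^3U_0))$ moves. Here $\ell$ and $U_0$ are the number of states and the cost of the first path, and $N$ is the size of a smallest certificate that also covers ties. In tie-free domains, PATRONS is therefore within a polylogarithmic factor of *every* correct method with the same first trial. On trees the factor is $O(\log(mU_0))$, and we prove that $\Omega(\log m/\log\log m)$ is unavoidable there, even with randomization. PATRONS maintains f-values for states that it has never seen, and we prove that methods that consult the heuristic only on states they have seen can need quadratically many moves. Its planning time between moves is polynomial rather than constant.

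## Introduction

Real-time search methods such as LRTA* (Korf 1990) improve their path over repeated trials until it is a shortest one. FALCONS (Furcy & Koenig 2000) showed experimentally that this can take fewer moves if the agent learns lower bounds on both start and goal distances and steers by their sum, the f-value. That work raises the question of how far convergence can be accelerated by any method at all.

For search in memory, the corresponding question has a good answer. A* is optimal up to ties among unidirectional methods (Dechter & Pearl 1985). A bidirectional method has to expand a vertex cover of certain pairs of states (Eckerle *et al.* 2017; Shaham *et al.* 2018), and NBS comes within a factor of two of the smallest cover, again up to ties (Chen *et al.* 2017). Without heuristics, bidirectional Dijkstra is instance optimal on weighted multigraphs (Haeupler *et al.* 2025; see also Bertram *et al.* 2026). These methods jump between distant states for free.

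For agents that pay for travel, the known results use one-sided benchmarks. Physical A* visits the states that A* expands (Felner *et al.* 2004). LRTA* and its relatives can be forced to revisit states many times (Sturtevant, Bulitko, & Björnsson 2010; Sturtevant & Bulitko 2016). Travel that is nearly linear in a one-sided benchmark is known for trees (Karp, Saks, & Wigderson 1986; Borst *et al.* 2023) and for unit costs without heuristics (Bouchard *et al.* 2021). However, an agent that has reached the goal once can search from both ends, which can be exponentially cheaper. The obstacle is that what it should explore at one end depends on what it finds at the other, and every change of ends costs a journey.

We show that a polylogarithmic number of journeys suffices. PATRONS (PAid TRavel for Optimal Navigation and Search) carries the idea behind FALCONS to all states, seen or unseen. A state whose f-value is too small receives money that it can spend at both ends. It does not know which end can raise its f-value cheaply, but a small certificate guarantees that one of them can. For undirected domains with integer costs and consistent heuristics, this determines the best possible travel cost after the first trial, up to ties and polylogarithmic factors.

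We adapt several known techniques. The payments follow the pricing method for covering problems (Bar-Yehuda & Even 1981; Goemans & Williamson 1995). The choice of thresholds follows searching with lies and weighted majority (Rivest *et al.* 1980; Littlestone & Warmuth 1994). Saving travel by exploring slightly too far appears in (Duncan, Kobourov, & Kumar 2006) and (Bouchard *et al.* 2021). Our lower bound is a form of pointer chasing (Nisan & Wigderson 1993).

## Definitions

A *domain* is a finite connected undirected graph with states $S$, edge costs $c(u,v)>0$, and distinct states $s_{start}$ and $s_{goal}$. We write $g^*(s)$ and $h^*(s)$ for the distances of $s$ from the start and to the goal, and $C^*$ for the cost of a shortest path from the start to the goal.

The heuristic is a finite metric space $(A,H)$ with $m=|A|$ points, called *signatures*. Every state has a signature, and we apply $H$ to states through their signatures. For example, $A$ can be $S$ itself, or the cells of a map under the Manhattan distance. The heuristic is *consistent* if $H(u,v)\le c(u,v)$ for every edge. A domain is *integral* if all costs and all values of $H$ are integers.

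The agent knows $(A,H)$ and the signatures of the start and goal. When it visits a state, it sees the incident edges, their costs, and the names and signatures of the neighbors. A *move* traverses one edge, and *travel cost* is the number of moves. The agent can be reset to the start for free. Its *first trial* consists of the moves up to its first arrival at the goal.

A method *converges* when it halts and names a path of visited states from the start to the goal. LRTA* and FALCONS do so after a trial in which no value changes. A method is *correct* if, with probability one, it converges to a shortest path in every domain with positive real costs and a consistent heuristic.

## Assumptions

Domains are undirected and heuristics are consistent throughout. The agent decides when a trial ends, so it may move on from the goal. As for Physical A*, it may keep a map, and we charge for moves but not for computation. Our upper bounds on travel cost assume an integral domain. Correctness does not.

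## Certificates

If the agent has visited neither $u$ nor $v$, it cannot rule out an edge between them. A path through such an edge could cost as little as
$$lb(u,v):=g^*(u)+H(u,v)+h^*(v).$$
A *$C$-certificate* is a set of states that contains $u$ or $v$ whenever $lb(u,v)<C$, including when $u=v$. Let $N(C)$ be the size of a smallest one. The following is the argument of Eckerle *et al.* (2017), restated for our model.

**Theorem 1** *With probability one, the states that a correct method visits before it converges form a $C^*$-certificate.*

*Proof.* Let $lb(u,v)<C^*$, which implies $u\ne v$. Add the edge $\{u,v\}$, or lower its cost, so that its cost is positive, at least $H(u,v)$, and less than $C^*-g^*(u)-h^*(v)$. The heuristic remains consistent, and the shortest path now costs less than $C^*$. A run that visits neither $u$ nor $v$ is the same in both domains and names a path of cost at least $C^*$. Such runs therefore have probability zero. ∎

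A domain is *tie-free* if, for every shortest path $P$ and every pair with $lb(u,v)=C^*$, one of $u$ and $v$ lies on $P$. In an integral tie-free domain, a correct method thus visits a $(C^*+1)$-certificate.

**Certificates can be small:** Join the start to the goal by a path of $d$ unit edges, and make the start the root of a complete binary tree of depth $d$ with unit edges. Let the heuristic estimate of the goal distance be 1 in the tree, including its root, and 0 elsewhere. LRTA* reaches the goal in $d$ moves. Before it converges, it must raise the h-value of every state with $g^*(s)+H(s,s_{goal})<C^*$ (Sturtevant, Bulitko, & Björnsson 2010). There are at least $2^{d-1}-1$ such states, and A* expands them all. Yet $lb(u,v)\le d$ forces $v$ to lie on the path, so $N(C^*+1)\le d+1$.

**Values for unseen states:** Let $V$ be a connected set of visited states that contains the start and the goal. A *frontier state* is a neighbor of $V$ outside $V$. A path is *known* if all its states, except possibly the last, are in $V$. Let $\bar g(u)$ and $\bar h(u)$ be the costs of cheapest known paths to $u$ from the start and from the goal, and let $U:=\bar g(s_{goal})$. For every signature $y$, define
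$$g(y):=\min_u\big(\bar g(u)+H(u,y)\big),\qquad h(y):=\min_v\big(H(y,v)+\bar h(v)\big),$$
where $u$ and $v$ range over the frontier states. Let $f(y):=g(y)+h(y)$ and $f_{min}:=\min_y f(y)$. An empty minimum is infinite.

**Lemma 1**

*(a) If a path of cost $x$ from the start to a state $u$ contains a state outside $V$, then $g(y)\le x+H(u,y)$ for all $y$. The same holds for $h$ and paths from the goal.*

*(b) The values $g(y)$ and $h(y)$ never decrease as $V$ grows.*

*(c) If $U>C^*$, then $f_{min}\le C^*$. Hence $f_{min}\ge U$ implies $U=C^*$.*

*Proof.* (a) Let $p$ be the first state of the path outside $V$. The part up to $p$ costs at least $\bar g(p)$, and the rest costs at least $H(p,u)$ by consistency. Apply the triangle inequality.

(b) Apply (a), for the old set $V$, to the path that determines the new value.

(c) A shortest path then contains a state $u\notin V$. Apply (a) to its two parts, with $y$ the signature of $u$. ∎

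## Two-Sided Search: A Naive Approach

The obvious method is to execute NBS physically. While $f_{min}<U$, it picks frontier states $u,v$ that minimize $\bar g(u)+H(u,v)+\bar h(v)$ and walks to both. The minimum equals $f_{min}\le C^*$ and the chosen pairs are disjoint, so it visits at most $2N(C^*+1)$ new states. But it may cross the whole domain for each pair. We now show that no method can avoid such crossings altogether, and that methods like this one cannot avoid many of them.

**Theorem 2** *For all integers $k\ge2$ and $r\ge1$, there are a heuristic with $m=\Theta(r(8k^2)^{2k})$ signatures and a family of integral tie-free trees, with unit costs and $O(rk^3)$ states, such that:*

*(a) in each tree, $C^*$ and $N(C^*+1)$ are $O(rk)$, and some correct method converges with $O(rk)$ moves; and*

*(b) every correct method, randomized or not, makes at least $rk^2/2$ moves in expectation in one of the trees.*

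*Proof.* Let $q:=8k^2$. We first build a weighted graph $\Gamma$ from a start, a goal, and $r$ gadgets. A gadget has two copies, *front* and *back*, of the tree of all strings of length at most $2k$ over $q$ symbols. The front root is adjacent to the start and the back root to the goal. These edges and the tree edges have length one. The two copies of each string of length $2k$ are joined by a *bridge* of length $rk$.

A *direct route* goes down a front tree, over a bridge, and up the back tree. It has length $D:=rk+4k+2$. Finally, a *corridor* of $D+1$ unit edges joins the start to the goal. The signatures are the vertices of $\Gamma$, and $H$ is distance in $\Gamma$.

The domain is a random subgraph of $\Gamma$ that contains the corridor and the edges to all roots, but no bridge. In each gadget, draw a uniform string $z$ of length $2k$. Let $I_j$ be the copy of its prefix of length $j$ in the front tree if $j$ is even and in the back tree if $j$ is odd. Let $O_j$ be the other copy. For $j<2k$:

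- $I_j$ keeps only its child $O_{j+1}$.
- $O_j$ keeps all $q$ children. One of them is $I_{j+1}$, and the others are *dead ends* without children.

The domain is a tree, and $C^*=D+1$.

(a) Let $X$ consist of the corridor and all states $I_j$ and $O_j$. Then $|X|=O(rk)$. The value $lb(u,v)$ is the length of a walk in $\Gamma$ that follows the domain from the start to $u$, continues to $v$, and follows the domain to the goal. A walk from the start to the goal of length at most $D+1$ is the corridor or a direct route. In particular, the domain is tie-free.

Suppose that $u,v\notin X$ and $lb(u,v)\le D+1$. Then $u$ is a front dead end and $v$ is a back dead end on the same direct route, so their strings are prefixes of one string. But the string of $u$ first differs from $z$ at an even position, and that of $v$ at an odd position. This is impossible, so $X$ is a $(C^*+1)$-certificate.

A method tailored to this domain follows the corridor, tours $X$, finds $f_{min}\ge U$, and halts. If it sees anything unexpected, it switches to any correct method.

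(b) The two copies of $z$ form a pair with $lb\le D<C^*$. By Theorem 1, a correct method visits $I_{2k}$ or $O_{2k}$ in every gadget.

A *guess* at position $j$ of a gadget is a first visit to a child of $O_j$ made while $I_j$ and $I_{j+1}$ are unvisited. The guess is *lucky* if that child is $I_{j+1}$. Until one of these two states is visited, the agent's observations depend on symbol $j+1$ of $z$ only through its failed guesses. A guess that is preceded by fewer than $q/2$ guesses at its position is therefore lucky with conditional probability at most $2/q$.

Let $T:=rk^2$. In the first $T$ moves, at most $2T/q$ positions receive $q/2$ or more guesses, and each position has at most one lucky guess. The expected number of lucky guesses in these moves is thus at most $4T/q=r/2$. With probability at least $1/2$, some gadget has none.

Suppose that this happens and that the method converges within $T$ moves. In that gadget it visits $I_{2k-1}$, either as the parent of $O_{2k}$ or because it visits $I_{2k}$ without luck. By induction, it first visits $I_0,I_1,\dots,I_{2k-1}$ in this order. Each of the $k$ passages from a front state to a back state traverses the corridor, even with resets. This takes more than $k\cdot rk=T$ moves, a contradiction. The method therefore makes more than $T$ moves with probability at least $1/2$, and (b) follows by averaging over the domains. ∎

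**A nearly logarithmic factor is unavoidable:** For $r\le k^k$ we have $k=\Theta(\log m/\log\log m)$. Every correct method is thus slower than some other correct method by this factor in some tree. This holds even if both begin by following the corridor.

**Unseen states matter:** Call a method *myopic* if it uses the heuristic only by evaluating $H$ among the goal and the states that it has seen. LRTA*, FALCONS, and the naive method are myopic. Take $r=1$ in Theorem 2. A myopic method behaves identically if we shrink $A$ to the $O(k^3)$ states of the domain. So every myopic method that is correct for all heuristics needs $\Omega(k^2)$ expected moves in some domain with $A=S$ in which $C^*$ and $N(C^*+1)$ are $O(k)$. With the corridor as its first trial, the method of the next section needs $O(k\log k)$ moves in these domains.

## PATRONS: The Final Version

PATRONS (Figure 1) keeps a weight $\lambda(t)>0$ for every cost level $t\ge0$. The weights record its doubts that $C^*$ is as large as $t$. It measures the learning that remains below level $t$ by
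$$\phi_y(t):=\int_{\min(f(y),t)}^{t}\lambda(x)\,dx,\qquad \Phi(t):=\sum_{y\in A}\phi_y(t).$$
Every state has an *account* that starts at zero, never exceeds one, and is never reset. After Step 1, "visited" means "in $V$," and every state that the agent enters joins $V$.

---

1. Perform a first trial with any method, and return to the start. Let $V$ be the states of a cheapest path to the goal through the states visited so far. Let $\ell:=|V|$, and let $U_0$ be the cost of the path, rounded up. Set $L:=1+\lceil\log_2U_0\rceil$, $K:=1+\lceil\log_2(mU_0)\rceil$, and $M:=\ell$.
2. Begin an *epoch*: set $B:=M/K$ and $\lambda(t):=1$ for all $t$.
3. Perform $33K$ *rounds*, each as follows.
   - (a) If $f_{min}\ge U$, halt and name a cheapest path to the goal within $V$.
   - (b) Choose $\theta<U$ with $\Phi(\theta)=\Phi(U)/2$.
   - (c) Every signature $y$ with $f(y)<\theta$ becomes a *patron*. Record $g_0(y):=g(y)$, $h_0(y):=h(y)$, and $\delta(y):=\theta-f(y)$. Give $y$ a new forward purse and a new backward purse, each holding $\beta(y):=B\,\phi_y(\theta)/\Phi(\theta)$.
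   - (d) Perform a forward sweep, walk to the goal within $V$, perform a backward sweep, and walk back.
   - (e) A patron is *broke* if both its purses are empty. If the sum of $\beta(y)$ over the broke patrons is at least $B/2$, the round *fails*: halve $\lambda(t)$ for all $t>\theta$.
4. If there is a frontier state, walk to one and back. Double $M$ and go to 2.

**Figure 1: PATRONS**

---

We describe the forward sweep (Figure 2). The backward sweep is symmetric and uses the goal, $\bar h$, $h_0$, and the backward purses. For $1\le i\le L$, patron $y$ *wants* frontier state $u$ *at level $i$* if
$$\bar g(u)+H(u,y)<g_0(y)+\delta(y)\Big(\frac12-\frac{i}{4L}\Big).\tag{1}$$
A frontier state is *$i$-due* if some patron with a nonempty forward purse wants it at level $i$.

Payments are made at the beginning of the sweep and after every new visit. As long as a patron with money wants, at level 1, a frontier state whose account is below one, it transfers money until its purse is empty or the account is full. Consequently, every due state has a full account.

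---

1. Traverse $V$ depth first from the start. Also enter every frontier state that is $L$-due when the traversal inspects it, and continue the traversal from there.
2. Call CLEAR$(s_{start},L)$.

CLEAR$(z,i)$: If $i=0$, return. Otherwise, while some $i$-due state $u$ can be reached from $z$ by a known simple path with at most $2^i$ edges: walk to $u$, call CLEAR$(u,i-1)$, and walk back along the same path.

**Figure 2: The Forward Sweep**

---

The agent thus travels far only for states that are clearly needed, and it is more generous toward nearby states. Let
$$\Lambda:=L(K+L^2)=O(L\log m+L^3).$$

**Theorem 3** *PATRONS is correct, provided that its first trial reaches the goal.*

**Theorem 4** *Let the domain be integral and let $C$ be an integer. Within $O((\ell+N(C))\Lambda)$ moves after the first trial, PATRONS begins a round with $f_{min}\ge\min(C,U)$. At that point $|V|=O(\ell+N(C))$. If the domain is a tree, $O((\ell+N(C))K)$ moves suffice.*

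*In particular, PATRONS converges within these bounds for $C=C^*+1$, and for $C=C^*$ if $U_0=C^*$.*

**Theorem 5** *Let $\mathcal M$ be any correct method, and let PATRONS use the first trial of $\mathcal M$. Let the domain be integral, and suppose that it is tie-free or that $U_0=C^*$. Then, with probability one, the travel cost of PATRONS to convergence is at most $O(\Lambda)$ times that of $\mathcal M$.*

For $n$ states, $A=S$, and costs bounded by a polynomial in $n$, the factor $\Lambda$ is $O(\log^3n)$.

**PATRONS is correct:** If $f_{min}<U$, then $\Phi$ is continuous with $\Phi(0)=0<\Phi(U)$, so Step 3(b) is possible. Each transfer empties a purse or fills an account, and each recursive call of CLEAR visits a new state. Every epoch is therefore finite. Step 4 visits a new state unless the frontier is empty, in which case the next round halts. By Lemma 1(c), the named path is a shortest one. This proves Theorem 3. From now on, the domain is integral.

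**Few rounds fail for the wrong reason:** A failed round suggests that $\theta$ is too large. The next lemma shows that this suggestion is rarely wrong. It is the only place where certificates enter the analysis of PATRONS.

**Lemma 2** *In an epoch with budget $B$, at most $2N(C)/B$ rounds fail with $\theta\le C$.*

*Proof.* Fix a $C$-certificate $X$ of size $N(C)$. For a patron $y$ in a round with $\theta\le C$, define
$$F_y:=\{u: g^*(u)+H(u,y)<g_0(y)+\delta(y)/2\},$$
$$G_y:=\{v: H(y,v)+h^*(v)<h_0(y)+\delta(y)/2\}.$$
Since $\bar g\ge g^*$, the forward purse of $y$ pays only into accounts in $F_y$. Likewise, its backward purse pays only into accounts in $G_y$.

For $u\in F_y$ and $v\in G_y$, the triangle inequality gives
$$lb(u,v)<g_0(y)+h_0(y)+\delta(y)=\theta\le C.$$
So $F_y$ and $G_y$ cannot both contain a state outside $X$. One of the two purses of $y$ therefore pays only into accounts in $X$, and a broke patron has paid at least $\beta(y)$ into them. A failed round adds at least $B/2$ to these accounts, which hold at most $|X|$ in total. ∎

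**Few rounds suffice:** Every round makes progress, whether or not it fails.

**Lemma 3** *Each round that does not halt multiplies $\Phi(U)$ by at most $15/16$.*

*Proof.* The f-values never decrease, $U$ never increases, and $\lambda$ is always nonincreasing in $t$. A failed round halves the half of $\Phi(U)$ that lies above $\theta$, which gives a factor of at most $3/4$.

Suppose that the round does not fail. By (1), a state $u$ that is due in the forward sweep satisfies $\bar g(u)<\theta<U_0$. Costs are at least one, so $u$ is reached from the start by a known path with fewer than $2^L$ edges. Hence no state is $L$-due when the sweep ends. By (1) with $i=L$, every patron with money left in its forward purse then has $g(y)\ge g_0(y)+\delta(y)/4$. The same holds for the backward sweep.

So the f-value of each patron that is not broke rises by at least $\delta(y)/4$. As $\lambda$ is nonincreasing, this removes at least a quarter of the old value $\phi_y(\theta)$. These patrons account for at least half of the old value $\Phi(\theta)=\Phi(U)/2$. Thus $\Phi(U)$ falls by at least a sixteenth. ∎

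**Lemma 4** *In an epoch with $M\ge N(C)$, some round begins with $f_{min}\ge\min(C,U)$.*

*Proof.* Suppose that $f_{min}<\min(C,U)$ after $R$ rounds of the epoch. By Lemma 2, at most $2N(C)/B\le2K$ rounds have changed $\lambda$ at or below $C$, so $\lambda(t)\ge2^{-2K}$ for $t\le C$. By integrality, $f_{min}\le\min(C,U)-1$, and hence $\Phi(U)\ge2^{-2K}$.

The epoch began with $\Phi(U)\le mU_0\le2^{K-1}$. Since $\log_2(16/15)>1/11$, Lemma 3 gives $R\le11(3K-1)$. The supposition is therefore false at the beginning of round $33K$, if the method has not halted earlier. ∎

Let $M^*$ be the value of $M$ in the first epoch in which a round begins with $f_{min}\ge\min(C,U)$. We consider the run up to that round. By Lemma 4, $M^*\le\max(\ell,2N(C))$.

An epoch hands out at most $33K\cdot2B=66M$ units of money, and the sweeps visit only states with full accounts. Step 4 adds one state per epoch. Since $M$ doubles, $|V|=O(M)$ during each epoch. If $V_\sigma$ denotes $V$ at the end of sweep $\sigma$, it follows that
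$$|V|=O(M^*)\qquad\text{and}\qquad\sum_\sigma|V_\sigma|=O(KM^*).\tag{2}$$
All moves outside CLEAR thus number $O(KM^*)$.

**The sweeps are cheap:** In a tree, $\bar g(u)=g^*(u)$ wherever it is finite, and purses only shrink during a sweep. A state that is not $L$-due when the depth-first traversal inspects it never becomes $L$-due later in that sweep. So CLEAR makes no moves, which proves the bound for trees.

In general domains, a new visit can lower $\bar g$ far away and make states due in regions that were already cleared. We charge the resulting return trips to the *error*
$$e(s):=\bar g(s)-g^*(s)$$
of visited states. It is a nonnegative integer that never increases.

A *level-$j$ call* is a recursive call CLEAR$(u,j)$, where $0\le j<L$. Its state $u$ was $(j+1)$-due when it was selected. The walks to $u$ and back take at most $\min(2^{j+2},2|V_\sigma|)$ moves. For $j\ge1$, fix a cheapest known path from the start to $u$ at the moment of selection. The *tail* of the call consists of the last $2^{j-1}$ states before $u$ on this path, or all states before $u$ if there are fewer.

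**Lemma 5** *Let a state $s$ lie in the tails of two level-$j$ calls of one sweep. Let $e$ and $e'$ be its errors when the earlier and the later call are selected. Then $e'<e\cdot2L/(2L+1)$.*

*Proof.* Let the calls be for $u$ and $u'$. Let $y$ be a patron that makes $u'$ $(j+1)$-due, and write $\delta=\delta(y)$ and $g_0=g_0(y)$. Let $Q$ be the part of the later call's path from $s$ to $u'$, and let $c(Q)$ be its cost. When $u'$ is selected, $\bar g(u')=g^*(s)+e'+c(Q)$. So (1) gives
$$g^*(s)+e'+c(Q)+H(u',y)<g_0+\delta\Big(\frac12-\frac{j+1}{4L}\Big).\tag{3}$$

*First, $e'<\delta/2$.* This is clear if $e'=0$. Otherwise, a shortest path from the start to $s$ contains an unvisited state, which was also unvisited at the beginning of the round. By Lemma 1(a) and consistency,
$$g_0\le g^*(s)+H(s,y)\le g^*(s)+c(Q)+H(u',y).$$
Together with (3), this gives $e'<\delta/2$.

*Second, $e-e'>\delta/(4L)$.* Suppose not. Calls of the same level are not nested, so the earlier call returns before $u'$ is selected. Consider the moment when it returns, and let $p$ be the first state of $Q$ that is unvisited at that moment. It exists because $u'$ is unvisited. The part of $Q$ up to $p$ is known, and the error of $s$ is at most $e$. By consistency and (3),
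$$\bar g(p)+H(p,y)\le g^*(s)+e+c(Q)+H(u',y)<g_0+\delta\Big(\frac12-\frac{j}{4L}\Big).$$
The purse of $y$ is nonempty at this moment because it is nonempty later. So $p$ is $j$-due. It can be reached from $u$, by way of $s$, through visited states in at most $2^{j-1}+2^{j-1}$ moves. Then CLEAR$(u,j)$ would not have returned, a contradiction.

The two inequalities give $e-e'>e'/(2L)$, which is the claim. ∎

Fix $j\ge1$. Say that a state *repeats* when it lies in the tail of a level-$j$ call and has already lain in the tail of an earlier level-$j$ call of the same sweep. A state in a tail has error less than $U_0$. By Lemma 5, its error is at least one before each repeat and shrinks by a factor of at least $1+1/(2L)$ between consecutive appearances in a sweep. Over *all* forward sweeps, a state therefore repeats at most $1+(2L+1)\ln U_0=O(L^2)$ times. By (2), the total size of the tails of the level-$j$ calls is at most
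$$\sum_\sigma|V_\sigma|+O(L^2)\,|V|=O\big(M^*(K+L^2)\big).$$

A call whose tail has $2^{j-1}$ states costs at most eight moves per state of its tail. A shorter tail contains the start, whose error is zero. By Lemma 5, each sweep has at most one such level-$j$ call, and it costs at most $2|V_\sigma|$ moves. The level-$j$ calls thus cost $O(M^*(K+L^2))$ moves in total. Each level-0 call costs at most four moves and visits a new state. Summing over the $L$ levels and both directions gives $O(M^*\Lambda)$ moves.

It remains to check the last statement of Theorem 4. If $f_{min}\ge\min(C^*+1,U)$, then $U=C^*$ by Lemma 1(c), and Step 3(a) halts. If $U_0=C^*$, then $\min(C^*,U)=U$, and Step 3(a) halts as well. This proves Theorem 4.

**PATRONS is nearly instance optimal:** Suppose that $\mathcal M$ converges after $T$ moves. Its first trial takes at most $T$ moves, so $\ell\le T+1$. It visits at most $T+1$ states, so $N(C^*)\le T+1$ by Theorem 1. In a tie-free domain, also $N(C^*+1)\le T+1$. Theorem 5 now follows from Theorem 4.

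## Discussion of Results and Future Work

**The heuristics of FALCONS:** FALCONS starts from one estimate $\hat g(s)$ of the start distance and one estimate $\hat h(s)$ of the goal distance. If these are consistent nonnegative integers, we can use $(\hat g(s),\hat h(s))$ as the signature, under the maximum norm. We can also truncate both estimates at $U_0$. Indeed, a pair whose truncated $lb$ is at most $U_0$ involves no estimate above $U_0$, so $N(C)$ is unchanged for $C\le U_0+1$. Then $m\le(U_0+1)^2$ and $\Lambda=O(L^3)$, however many states there are.

**Ties:** As with A*, ties cannot be ignored. Take the graph $\Gamma$ with one gadget, binary strings, and bridges of length one. Let the domain contain the corridor, both complete trees, and one random bridge. Then $H(s_{start},s_{goal})=C^*$, so $N(C^*)=0$. Both $\log m$ and the length of the corridor are $O(k)$. Yet the bridge is visible only from its ends, so finding it takes $\Omega(4^k)$ expected moves. Hence $N(C^*+1)$ cannot in general be replaced by $N(C^*)$ in the bound on convergence.

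**Planning time:** PATRONS senses only the neighbors of its current state, but it is not a real-time method in the strict sense. Between moves it performs a number of arithmetic operations that is polynomial in $m$, $L$, and the size of its map. We do not know whether the same travel cost is possible with constant planning time per move for the two heuristics of FALCONS.

**Remaining gaps:** On trees with $U_0\le m^{O(1)}$, Theorems 2 and 4 place the best possible factor between $\Omega(\log m/\log\log m)$ and $O(\log m)$. In general domains the gap is larger. Our bounds count moves, so weighting moves by their costs can lose the ratio of the largest to the smallest cost. We have not addressed directed or probabilistic domains.

## Conclusions

In integral undirected domains with consistent heuristics, the travel needed to converge to a shortest path is governed by the first trial and by the size of a smallest certificate, up to ties and polylogarithmic factors. PATRONS attains this bound without knowing the certificate or how it is divided between the two ends of the domain. A nearly logarithmic overhead is unavoidable, and myopic methods can be quadratically slower. FALCONS used f-values to choose among the neighbors of the current state. When they are extended to unseen states and used to allocate travel, they give a method that no correct method with the same first trial beats by more than a polylogarithmic factor in any such domain that is tie-free.
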